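# Distributionally Robust Optimization over Time with Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Distributionally Robust Optimization (DRO) over time, a decision is taken in every round while the ambiguity set shrinks with incoming data. Aigner et al. (2023) showed that one stochastic optimization (SO) problem per round suffices for an average dynamic regret of $O(\log T/\sqrt T)$. We lower this rate to the optimal order $O(1/T)$, for all three of their ambiguity sets and with the same number of SO problems. The cumulative regret thus stays bounded over an infinite horizon. For kernel sets on $n$ scenarios we also determine the minimax cumulative regret, which has order $\log^{3/2}\min\{T,n\}$. Our algorithms mix SO solutions, which gives ordinary decisions for convex problems and randomized decisions otherwise. We show that unmixed SO solutions cannot beat the rate $\sqrt{\log T/T}$. Deterministic decisions on arbitrary feasible sets still attain bounded regret if $O(\sqrt T\log^2T)$ robust problems are solved exactly.

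## 1 Introduction

A planner who faces the same uncertain problem repeatedly learns a little about its distribution in each round. DRO protects the plan against all distributions that remain plausible. However, the robust problem is often much harder than its SO counterpart, and it changes with every observation. Aigner et al. (2023) therefore proposed to follow the robust optimum while solving only SO problems.

Their bound on the resulting error is at least of the order of the radius of the ambiguity set. This is also the order of the whole difference between robust and non-robust planning. In this article, we show that the robust optimum can be followed far more closely.

### Problem Statement

Let $\mathcal S$ consist of $n\ge2$ scenarios, and let $\mathcal P_0$ be the probability simplex on $\mathcal S$. A decision $x\in\mathcal X$ has the cost vector $F(x)=(f(x,s))_{s\in\mathcal S}$, where $|f|\le G$. The set $\mathcal X$ may be nonconvex or mixed-integer. We take $F(\mathcal X)$ compact so that minima are attained.

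Scenarios $s_1,s_2,\dots$ are drawn independently from an unknown $p^*\in\mathcal P_0$, and the first $t$ of them determine an ambiguity set $\mathcal P_t$. Put
$$U_t(v)=\max_{p\in\mathcal P_t}\langle p,v\rangle,\qquad \widehat J_t=\min_{x\in\mathcal X}U_t(F(x)).$$

The *SO oracle* answers a query $p\in\mathcal P_0$ with a minimizer of $\langle p,F(x)\rangle$ and its cost vector. We identify the answer with this vector. Tie-breaking may depend on earlier queries.

An *oracle algorithm* accesses $f$ through one query per round. In round $t$, before seeing $s_t$, it plays a convex combination $v_t=\sum_i\alpha_iF(x_i)$ of the answers received so far. If $\mathcal X$ and all $f(\cdot,s)$ are convex, the decision $\sum_i\alpha_ix_i$ costs at most $v_t$ in every scenario. Otherwise, $v_t$ is the expected cost of choosing $x_i$ with probability $\alpha_i$. The cumulative dynamic regret is
$$R_T=\sum_{t=1}^T\big(U_t(v_t)-\widehat J_t\big).$$

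### Related Work

The closest result is the main theorem of Aigner et al. (2023, Theorem 3.1 of the arXiv version). Their oracle algorithm updates the query by a projected gradient step and plays the latest answer. At a fixed confidence level, they bound $R_T/T$ by $O(Gn\log T/\sqrt T)$ for interval and $\ell_2$ sets. They obtain the same rate in $T$ for kernel sets. We know of no later improvement for this model.

Streaming DRO with Wasserstein balls is treated by Li and Martínez (2019), Wang and Stellato (2025) and Chen et al. (2026). The last of these works fixes the radius, and its bound contains a term of order $T^{-1/2}$. Wang and Stellato use the same regret as we do and bound it through distances between consecutive ambiguity sets. For our sets, an estimate of that type gives a cumulative regret of order $\log T$ when the robust problem is solved exactly in every round.

Several of our tools come from static optimization. Ben-Tal et al. (2015) average oracle answers to solve robust problems. Buchheim and Kurtz (2017) and Delage and Saif (2022) study mixtures of discrete decisions. Nemirovski et al. (2010) recover primal solutions from cutting plane runs. Our second algorithm adapts the proximal bundle method and its serious and null steps (see Kiwiel, 2000). Our main lower bound builds on the chain construction of Nemirovski and Yudin (1983). Bounded regret through re-solving is known for a different problem in revenue management (Jasin and Kumar, 2012; Bumpensanti and Wang, 2020).

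### Contribution

We state the results here for a fixed confidence level.

*Bounded Regret.* For all three ambiguity sets, one SO problem per round keeps $R_T$ bounded with high probability (Theorem 3.1). For interval and $\ell_2$ sets, the average regret improves
$$\text{from}\quad O\Big(\frac{Gn\log T}{\sqrt T}\Big)\quad\text{to}\quad O\Big(\frac{Gn\log^2n}{T}\Big).$$

*Minimax Rate for Kernel Sets.* Suppose that the kernel is bounded by $C$ and the costs have kernel norm at most $L$. Then the best worst-case expected regret of an oracle algorithm is $\Theta(L\sqrt C\log^{3/2}\min\{T,n\})$ (Theorems 3.4 and 4.2).

*Unmixed Decisions.* The worst-case regret of the algorithm of Aigner et al. has the exact order $\sqrt{T\log T}$ in $T$. No method that plays single oracle answers does better (Proposition 4.1). Occasional exact robust solutions restore bounded regret without convexity or randomization (Corollary 3.2).

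### Outline

Section 2 collects properties of the ambiguity sets. Section 3 contains the algorithms and their analysis, and Section 4 the lower bounds.

## 2 Data-Driven DRO

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $\mathcal F_t$ for the $\sigma$-algebra generated by $s_1,\dots,s_t$, and all selections are taken measurable.

### 2.1 Ambiguity Sets

Let $\hat p_t$ be the empirical distribution. Fix $\delta\in(0,1)$ and put $\delta_t=6\delta/(\pi^2t^2)$. The three sets of Aigner et al. have the form
$$\mathcal P_t=\{p\in\mathcal P_0:\|p-\hat p_t\|\le\epsilon_t\}.$$
Define $\|v\|_*=\max\{\langle z,v\rangle:\|z\|\le1,\ \sum_sz_s=0\}$. Let $L>0$ be a known bound on $\|F(x)\|_*$ over $\mathcal X$.

| Set | Norm | Radius $\epsilon_t$ | Scale $\beta$ | A valid $L$ |
|---|---|---|---|---|
| Intervals | $\ell_\infty$ | $z_t/(2\sqrt t)$ | $1$ | $Gn$ |
| $\ell_2$ | $\ell_2$ | $\sqrt{2n\log(2/\delta_t)/t}$ | $\sqrt n$ | $G\sqrt n$ |
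| Kernel | $\sqrt{z^\top Mz}$ | $\sqrt{C/t}\,\big(2+\sqrt{2\log(1/\delta_t)}\big)$ | $2\sqrt C$ | $G\sqrt{n/\lambda_{\min}(M)}$ |

Here $z_t$ is the $(1-\delta_t/2)$-quantile of the standard normal distribution, and $M$ is positive definite with entries at most $C$. For kernel sets, any bound on the kernel norm $(F(x)^\top M^{-1}F(x))^{1/2}$ is also a valid $L$. In each case $\mathcal P_0$ has diameter at most $\beta$. We write
$$d_t=\|\hat p_t-p^*\|,\qquad\rho_t=\min\{G,L\epsilon_t\}.$$

**Lemma 2.1.** *There is an absolute constant $c_0$ such that, for $t\ge8$:*

*(a) $\epsilon_t$ is nonincreasing and $\epsilon_t\asymp\beta\sqrt{\log(t/\delta)/t}$;*

*(b) $\mathbb E d_t^2\le\beta^2/t$ and $\mathbb P(d_t>c_0\epsilon_t)\le\delta/t^4$;*

*(c) for $\ell_2$ and kernel sets, $\mathbb P(d_t>\epsilon_t/2)\le t^{-1/2}$.*

The routine proof is in the appendix. We never assume that the intervals cover $p^*$ at their nominal level, which is only an asymptotic property.

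### 2.2 Duality and Sensitivity

Let $\mathcal V=\operatorname{conv}F(\mathcal X)$. For compact convex $K\subseteq\mathcal V$, the function $\phi_K(p)=\min_{v\in K}\langle p,v\rangle$ is concave and $L$-Lipschitz on $\mathcal P_0$. The minimax theorem gives
$$\min_{v\in K}U_t(v)=\max_{p\in\mathcal P_t}\phi_K(p).\tag{1}$$
Write $\phi=\phi_{\mathcal V}$ and $V_t=\min_{v\in\mathcal V}U_t(v)\le\widehat J_t$. We will bound the larger regret
$$\bar R_T=\sum_{t=1}^Tr_t\ge R_T,\qquad r_t=U_t(v_t)-V_t\ge0.$$

If $u$ answers the query $q$, then $\langle p,u\rangle\le\phi(q)+L\|p-q\|\le\phi(p)+2L\|p-q\|$. Hence
$$U_t(u)-V_t\le\min\Big\{2G,\ 2L\max_{p\in\mathcal P_t}\|p-q\|\Big\}.\tag{2}$$
Since $U_t$ is convex, every oracle algorithm has $r_t\le2\min\{G,L\beta\}$.

**Lemma 2.2.** *Let $v\in\mathcal V$ and $t\ge8$.*

*(a) There is a vector $g$, depending only on $(t,\hat p_t,v)$, with $\epsilon_t\|g\|_*\le2\rho_t$ and*
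$$U_b(v)\le U_t(v)+\langle g,\hat p_b-\hat p_t\rangle\quad\text{for all }b\ge t.$$

*(b) $-L(\beta/t+\epsilon_t-\epsilon_{t+1})\le U_{t+1}(v)-U_t(v)\le L\beta/t$.*

*Proof.* (a) On vectors $z$ with coordinate sum zero, define the concave function
$$\omega(z)=\sup\{\langle p,v\rangle:p\in\mathcal P_0,\ \|p-\hat p_t-z\|\le\epsilon_t\}.$$
For $\|z\|\le\epsilon_t$ the point $\hat p_t$ is feasible. So $\omega$ is finite near $0$ and has a supergradient $g$ there. For all such $z$,
$$\langle\hat p_t,v\rangle\le\omega(z)\le U_t(v)+\langle g,z\rangle.$$
Minimizing over $z$ gives $\epsilon_t\|g\|_*\le U_t(v)-\langle\hat p_t,v\rangle\le2\rho_t$. Finally, $U_b(v)\le\omega(\hat p_b-\hat p_t)$ because $\epsilon_b\le\epsilon_t$.

(b) We have $\|\hat p_{t+1}-\hat p_t\|\le\beta/t$. A point of $\mathcal P_{t+1}$ thus reaches $\mathcal P_t$ after moving at most $\beta/t$ towards $\hat p_t$. A point of $\mathcal P_t$ reaches $\mathcal P_{t+1}$ after moving at most $\beta/t+\epsilon_t-\epsilon_{t+1}$ towards $\hat p_{t+1}$. ∎

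## 3 Online Robust Optimization

### 3.1 Algorithm

Our first algorithm freezes the ambiguity set for a window of rounds. It spends the oracle calls of that window on the frozen problem and plays the result during the next window.

> **Algorithm 1: DRO over Time with Delayed Solutions**
>
> **Input:** a solver, and window lengths $w_m\le m$ that are powers of two.
>
> In rounds $1,\dots,8$, query any distribution and play the answer.
>
> For each epoch $m=8,16,32,\dots$, put $\tau_j=m+jw_m$. For $j=0,\dots,m/w_m-1$, during the window $\tau_j<t\le\tau_{j+1}$:
>
> 1. Run the solver on $\mathcal P_{\tau_j}$, one step per round, and call its output $y_j\in\mathcal V$.
> 2. If $j\ge1$, play $y_{j-1}$. If $j=0$, play the answer to the solver's first query, which lies in $\mathcal P_m$.

The default solver is the center of gravity method. Starting from the frozen set, it queries the centroid $q_i$ of the current set, receives $u_i$, and keeps the part where $\langle p-q_i,u_i\rangle\ge0$. At the end it outputs a minimizer of $U_{\tau_j}$ over the convex hull of its answers. The default $w_m$ is the least power of two that is at least $3n\log m$, capped at $m$.

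We use the classical guarantee for this method (Bubeck, 2015, Theorem 2.1). Suppose a continuous concave function varies by at most $B$ on a $d$-dimensional convex body, and the cuts are its supergradients. Then the best of the first $w$ centroids is within $B(1-1/e)^{w/d}$ of the maximum.

**Theorem 3.1 (Bounded dynamic regret).** *Let $\kappa=2+(L\beta/G)\log(e/\delta)$. For each of the three ambiguity sets, Algorithm 1 with the default choices satisfies, with probability at least $1-\delta$,*
$$\frac{R_T}{T}\le\frac{\bar R_T}{T}\lesssim\frac{Gn\log^2\kappa}{T}\qquad\text{for all }T\ge1.$$

By the table, one may take $L\beta/G=n$ for interval and $\ell_2$ sets, and $L\beta/G=2\sqrt{nC/\lambda_{\min}(M)}$ for kernel sets.

*Proof.* Consider a window with $w_m<m$ and frozen set $\mathcal P_\tau$. Let $K$ be the convex hull of its answers. Then $\phi_K(q_i)=\phi(q_i)$, and $u_i$ is a supergradient of $\phi_K$ at $q_i$. The run is therefore also a center of gravity run for $\phi_K$, which varies by at most $2\rho_m$ on $\mathcal P_\tau$. By (1),
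$$\min_{v\in K}U_\tau(v)\le\max_i\phi(q_i)+2\rho_m(1-1/e)^{3\log m}\le V_\tau+2\rho_m/m.$$
If $w_m=m$, no solver output is played. In both cases, Lemma 3.3 below gives
$$\sum_{t=m+1}^{2m}r_t\lesssim n\rho_m\log m\quad\text{with probability at least }1-\delta/m^2.\tag{3}$$
These failure probabilities sum to less than $\delta$. Lemma 2.1(a) gives $\rho_{2^k}\lesssim G\min\{1,\kappa2^{-k/4}\}$. Since all $r_t$ are nonnegative,
$$\sup_T\bar R_T\lesssim G+Gn\sum_{k\ge3}k\min\{1,\kappa2^{-k/4}\}\lesssim Gn\log^2\kappa.\qquad∎$$

Theorem 3.1 counts SO problems. Computing centroids does not involve $\mathcal X$, but it is expensive for large $n$. Other solvers give other trade-offs. Part (a) below needs no mixing, and part (b) needs only the work per round of Aigner et al.

**Corollary 3.2.** *Each of the following can be achieved with probability at least $1-\delta$, simultaneously for all $T\ge2$.*

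*(a) For arbitrary $\mathcal X$, deterministic decisions attain $R_T\lesssim L\beta\sqrt{\log(e/\delta)}$, using $O(\sqrt T\log^2T)$ exact DRO solutions and $O(\log T)$ oracle calls.*

*(b) For interval and $\ell_2$ sets, one Euclidean projection and one oracle call per round give $R_T/T\lesssim Gn\,T^{-5/6}\sqrt{\log(T/\delta)}$.*

*Proof.* (a) Let $y_j\in F(\mathcal X)$ attain $\widehat J_{\tau_j}$, and use one oracle call for window $0$ of each epoch. Take $w_m\asymp\max\{1,\sqrt m/\log^2m\}$. The number of exact solutions is $\sum_{m\le T}m/w_m\lesssim\sqrt T\log^2T$. The regret terms are nonnegative. By the last sentence of Lemma 3.3, their sum is at most a constant times
$$L\beta+\sum_mw_m\rho_m\lesssim L\beta\sum_{k\ge1}k^{-2}\sqrt{k\log(e/\delta)}\lesssim L\beta\sqrt{\log(e/\delta)}.$$

(b) Let the solver run $w=w_m$ steps of online gradient ascent on the functions $\langle\cdot,u_i\rangle$ and output the mean answer. The frozen set has Euclidean diameter $O(\sqrt{n\log(m/\delta)/m})$, and $\|u_i\|_2\le G\sqrt n$. The average regret of this method is at most a constant times the product of these bounds divided by $\sqrt w$ (Zinkevich, 2003). Thus
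$$\max_{p\in\mathcal P_\tau}\frac1w\sum_i\langle p-q_i,u_i\rangle\le\gamma,\qquad\gamma\asymp Gn\sqrt{\frac{\log(m/\delta)}{mw}}.$$
As $\langle q_i,u_i\rangle\le V_\tau$, the output is $\gamma$-optimal. Apply Lemma 3.3 with $w_m\asymp m^{2/3}$ and sum over the epochs. ∎

### 3.2 The Cost of Delay

Adding up the distances between old and current ambiguity sets cannot give bounded regret, because even $\sum_t1/t$ diverges. We use the signed bound of Lemma 2.2(a) instead, so that the fluctuations cancel.

**Lemma 3.3.** *Fix an epoch $m$ and write $w=w_m$. Suppose that every played output $y_j$ is $\mathcal F_{\tau_j}$-measurable and satisfies $U_{\tau_j}(y_j)\le V_{\tau_j}+\gamma$. Then, with probability at least $1-\delta/m^2$,*
$$\sum_{t=m+1}^{2m}\big(U_t(v_t)-V_t\big)\lesssim w\rho_m+m\gamma.$$
*The same holds with $\widehat J$ in place of $V$ in both hypothesis and conclusion.*

*Proof.* Let $E$ be the event that $d_t\le c_0\epsilon_t$ for $m\le t\le2m$. By Lemma 2.1(b), it fails with probability at most $\delta/(2m^2)$. On $E$, all these sets $\mathcal P_t$ lie within $(c_0+1)\epsilon_m$ of $p^*$. Hence $|V_t-\phi(p^*)|\lesssim\rho_m$, and window $0$ costs $O(w\rho_m)$ by (2).

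Let $t$ lie in a window $j\ge1$. Apply Lemma 2.2(a) to $y_{j-1}$ at time $\tau_{j-1}$, and to a vector attaining $V_t$ at time $t$. This gives
$$U_t(y_{j-1})\le V_{\tau_{j-1}}+\gamma+\langle g_t,\hat p_t-\hat p_{\tau_{j-1}}\rangle,\qquad V_{\tau_{j+1}}\le V_t+\langle g'_t,\hat p_{\tau_{j+1}}-\hat p_t\rangle.$$
The regret of round $t$ is thus at most $\gamma+V_{\tau_{j-1}}-V_{\tau_{j+1}}$ plus two linear terms. Summed over $t$, the value differences telescope to
$$w\,(V_m+V_{m+w}-V_{2m-w}-V_{2m}),$$
which is $O(w\rho_m)$ on $E$.

There are at most $2m$ linear terms. Each has the form $\langle g,\hat p_b-\hat p_a\rangle$, where $m\le a\le b\le2m$ and $b-a\le2w$. The vector $g$ is $\mathcal F_a$-measurable, and $\|g\|_*\lesssim\rho_m/\epsilon_m$ holds surely. With $e_s$ denoting the unit vectors,
$$\hat p_b-\hat p_a=\frac{b-a}{b}(p^*-\hat p_a)+\frac1b\sum_{i=a+1}^b(e_{s_i}-p^*).$$
On $E$, the first parts contribute at most $2m\cdot(2w/m)\cdot O(\rho_m)=O(w\rho_m)$.

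The second parts add up to $\sum_{i=m+1}^{2m}\langle H_i,e_{s_i}-p^*\rangle$, where $H_i$ is the sum of $g/b$ over the terms with $a<i\le b$. Such terms come from rounds $t$ with $|t-i|\le2w$, so there are $O(w)$ of them. Hence $H_i$ is $\mathcal F_{i-1}$-measurable and $\|H_i\|_*\lesssim w\rho_m/(m\epsilon_m)$. By Azuma's inequality, with probability at least $1-\delta/(2m^2)$, this martingale is at most a constant times
$$\frac{\beta w\rho_m}{m\epsilon_m}\sqrt{m\log(m/\delta)}\asymp w\rho_m.$$

The argument does not use convexity of the set over which the benchmark is minimized. Also, (2) remains true for $\widehat J_t\ge V_t$. This proves the last sentence. ∎

### 3.3 A Dimension-Free Algorithm

For the rest of this section we consider $\ell_2$ and kernel sets, whose norms come from inner products. The next algorithm keeps all answers and maintains a computable bound $\theta_t$ on its regret in round $t$. Besides the oracle call, each round solves two explicit convex programs that do not involve $\mathcal X$.

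> **Algorithm 2: DRO over Time with Proximal Column Generation**
>
> In rounds $1,\dots,8$, query any distribution and play the answer. Let $K_8$ be the convex hull of these answers, and set $\theta_8=2L\beta$.
>
> For $t\ge8$, in round $t+1$:
>
> 1. Let $\mu_t$ be the largest number $2^k$, $k\in\mathbb Z$, with $2^k\le\theta_t/(2\epsilon_t^2)$.
> 2. Query $p_t=\arg\max_{p\in\mathcal P_t}\big[\phi_{K_t}(p)-\frac{\mu_t}2\|p-\hat p_t\|^2\big]$ and receive $u_t$.
> 3. Set $h_t=\phi_{K_t}(p_t)-\langle p_t,u_t\rangle$ and $K_{t+1}=\operatorname{conv}(K_t\cup\{u_t\})$.
> 4. Play a minimizer $v_{t+1}$ of $U_t$ over $K_{t+1}$.
> 5. Set $\theta_{t+1}=\min\{\theta_t,\ h_t+\theta_t/4,\ 2L\epsilon_t\}+\eta_t$, where $\eta_t=L(2\beta/t+\epsilon_t-\epsilon_{t+1})$.

**Theorem 3.4 (Dimension-free regret bound).** *For $\ell_2$ and kernel sets and all $T\ge2$, Algorithm 2 satisfies*
$$\mathbb E\bar R_T\lesssim L\beta\,\log T\,\sqrt{\log(T/\delta)}.$$
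*If one switches to the default Algorithm 1 at the first epoch $m\ge n^4$, then $T$ may be replaced by $\min\{T,n\}$ on the right.*

*Proof.* **Step 1: $r_t\le\theta_t$.** This holds for $t=8$. Assume it for $t$. Then $U_t(v_{t+1})-V_t$ obeys three bounds:

- It is at most $\theta_t$, because $v_t\in K_{t+1}$.
- It is at most $h_t+\theta_t/4$ by (1), because $\max_{\mathcal P_t}\phi_{K_t}\le\phi_{K_t}(p_t)+\mu_t\epsilon_t^2/2$ and $\phi(p_t)\le V_t$.
- It is at most $2L\epsilon_t$, because $U_t(u_t)\le\phi(p_t)+2L\epsilon_t$.

By Lemma 2.2(b), passing from $\mathcal P_t$ to $\mathcal P_{t+1}$ increases this gap by at most $\eta_t$. This completes the induction. The update rule also shows that $\theta_t\lesssim L\epsilon_t$.

**Step 2: multipliers.** The point $\hat p_t$ satisfies the ball constraint strictly. By Lagrange duality there is $\lambda_t\ge\mu_t$ such that $p_t$ maximizes
$$\psi_t(p)=\phi_{K_t}(p)+\tfrac{\lambda_t}2\big(\epsilon_t^2-\|p-\hat p_t\|^2\big)$$
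over $\mathcal P_0$, and $\|p_t-\hat p_t\|=\epsilon_t$ whenever $\lambda_t>\mu_t$. Step 1 and strong concavity give
$$\psi_t(p_t)=\phi_{K_t}(p_t)+\tfrac{\mu_t}2\big(\epsilon_t^2-\|p_t-\hat p_t\|^2\big)\le V_t+\tfrac54\theta_t,\tag{4}$$
$$\psi_t(p)\le\psi_t(p_t)-\tfrac{\lambda_t}2\|p-p_t\|^2\qquad(p\in\mathcal P_0).\tag{5}$$
Moreover, $\lambda_t\lesssim L/\epsilon_t$. If $\lambda_t=\mu_t$, this follows from $\theta_t\lesssim L\epsilon_t$. Otherwise, (5) at $p=\hat p_t$ gives $\lambda_t\epsilon_t^2\le\phi_{K_t}(p_t)-\phi_{K_t}(\hat p_t)\le L\epsilon_t$.

**Step 3: reduction to critical indices.** Enlarging $T$ by a constant factor, assume that $T+1\ge16$ is a power of two. Put $A=L\beta\sqrt{\log(T/\delta)}$, so that $L\epsilon_t\lesssim A/\sqrt t$ for $8\le t\le T$. It suffices to show that $\mathbb E\sum_{t=8}^T\theta_t\lesssim A\log T$. Call $t$ *critical* if
$$h_t>\theta_t/4,\qquad d_t\le\epsilon_t/2,\qquad\theta_t>L\epsilon_t/\sqrt t.$$

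The quantity $\theta_t-\theta_{t+1}+\eta_t$ is always nonnegative, and it is at least $\theta_t/2$ when the first condition fails. Such indices therefore contribute at most $2\theta_8+2\sum_t\eta_t\lesssim A\log T$. Indices that violate the second or third condition contribute $O(\sum_tL\epsilon_t/\sqrt t)=O(A\log T)$ in expectation, by Lemma 2.1(c).

A *band* is an interval $[\lambda,2\lambda)$ with $\lambda=2^k$, $k\in\mathbb Z$. For $m=8,16,\dots$, let $\mathcal T(m,\lambda)$ be the set of critical $t\in[m,2m)$ with $\lambda_t\in[\lambda,2\lambda)$. Lemma 3.5 below shows that
$$\mathbb E\sum_{t\in\mathcal T(m,\lambda)}\theta_t^2\lesssim L^2\epsilon_m^2.\tag{6}$$
Since $\mu_t>\theta_t/(4\epsilon_t^2)$, every critical index satisfies
$$\frac{L}{4\epsilon_t\sqrt t}\le\lambda_t\lesssim\frac L{\epsilon_t}.\tag{7}$$

**Step 4: critical indices with $\lambda_t\epsilon_t^2<40\theta_t$.** For these indices in $\mathcal T(m,\lambda)$ we have $\theta_t\lesssim\theta_t^2/(\lambda\epsilon_m^2)$. By (6), their expected contribution is $O(L^2/\lambda)$. The geometric sum over the bands allowed by (7) is $O(L\epsilon_m\sqrt m)=O(A)$. Summing over $m$ gives $O(A\log T)$.

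**Step 5: critical indices with $\lambda_t\epsilon_t^2\ge40\theta_t$.** By (6) and the Cauchy–Schwarz inequality, each pair $(m,\lambda)$ contributes $O(\sqrt m\,L\epsilon_m)=O(A)$ in expectation. We show that these indices are confined to a deterministic set of $O(\log T)$ pairs.

For $\nu>0$, define
$$y_\nu(q)=\arg\max_{p\in\mathcal P_0}\big[\phi(p)-\tfrac\nu2\|p-q\|^2\big],\qquad\ell(\nu)=\|y_\nu(p^*)-p^*\|.$$
We use two standard properties of proximal maps: $\ell$ is nonincreasing, and $q\mapsto q-y_\nu(q)$ is nonexpansive.

Let $y=y_{\lambda_t}(\hat p_t)$. Since $\phi_{K_t}\ge\phi$,
$$\psi_t(y)\ge\max_{p\in\mathcal P_0}\big[\phi(p)+\tfrac{\lambda_t}2(\epsilon_t^2-\|p-\hat p_t\|^2)\big]\ge V_t.$$
Now (4) and (5) give $\|y-p_t\|^2\le5\theta_t/(2\lambda_t)\le\epsilon_t^2/16$. Also $\lambda_t>\mu_t$, so $\|p_t-\hat p_t\|=\epsilon_t$. Together with $d_t\le\epsilon_t/2$, this yields
$$\epsilon_t/4\le\ell(\lambda_t)\le7\epsilon_t/4.$$

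By (7), all critical multipliers up to time $T$ lie in a deterministic interval $I$ whose endpoints have ratio $O(\sqrt T)$. For $t\in[m,2m)$, the multiplier therefore lies in the deterministic interval
$$I_m=\{\nu\in I:\epsilon_{2m}/4\le\ell(\nu)\le2\epsilon_m\}.$$
Each $\nu$ belongs to $O(1)$ of these intervals, because $\epsilon_{2^jm}/\epsilon_m\lesssim\sqrt{(j+1)2^{-j}}$. Their lengths on the $\log_2$ scale thus sum to $O(\log T)$. An interval of logarithmic length $x$ meets at most $x+2$ bands, and there are $O(\log T)$ values of $m$. This proves the first claim.

**Step 6: the switch.** The rounds before the switch cost $O(L\beta\log n\sqrt{\log(n/\delta)})$ in expectation, by the first claim. Afterwards we use (3), and $r_t\le2L\beta$ on its failure event. Since $n\le m^{1/4}$, the later epochs cost at most a constant times
$$L\beta\sum_m\Big(m^{-1/4}\log m\sqrt{\log(m/\delta)}+\frac1m\Big)\lesssim L\beta\sqrt{\log(e/\delta)},$$
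where $m$ runs over powers of two. ∎

### 3.4 Progress within a Band

**Lemma 3.5.** *Inequality (6) holds for every $m$ and every band.*

*Proof.* Let $Q=\{p\in\mathcal P_0:\|p-p^*\|\le2\epsilon_m\}$ and $W=\max_Q\phi$. Define the potential
$$Z(K,q,\epsilon)=\min\Big\{W+5\lambda\epsilon_m^2,\ \min_{\nu\in[\lambda,2\lambda]}\max_{p\in Q}\big[\phi_K(p)+\tfrac\nu2(\epsilon^2-\|p-q\|^2)\big]\Big\}.$$
It is nondecreasing in $\epsilon$ and does not increase when $K$ grows. It is concave in $q$, because the bracket is jointly concave in $(p,q)$. The values $Z_t=Z(K_t,\hat p_t,\epsilon_t)$ satisfy
$$W-\lambda(2\epsilon_m+d_t)^2\le Z_t\le W+5\lambda\epsilon_m^2.\tag{8}$$

*Effect of an oracle call.* Let $t\in\mathcal T(m,\lambda)$. Then $\mathcal P_t\subseteq Q$, so $V_t\le W$. Both $\mu_t$ and $\lambda$ are powers of two and $\mu_t<2\lambda$. Hence $\mu_t\le\lambda$ and $\theta_t\le4\lambda\epsilon_m^2$.

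By (4), the first entry of the minimum defining $Z_t$ is at least $\psi_t(p_t)$. So is the second, as one sees by taking $p=p_t$ and using $\nu\ge\mu_t$. Thus $Z_t\ge\psi_t(p_t)$.

Let $\psi_t^+\le\psi_t$ be obtained by replacing $K_t$ with $K_{t+1}$. If $\|p-p_t\|\le h_t/(4L)$, then
$$\phi_{K_{t+1}}(p)\le\langle p,u_t\rangle\le\phi_{K_t}(p)-h_t+2L\|p-p_t\|\le\phi_{K_t}(p)-h_t/2.$$
For all other $p$ we use (5). Choosing $\nu=\lambda_t$ in the potential gives
$$Z(K_{t+1},\hat p_t,\epsilon_t)\le\max_{\mathcal P_0}\psi_t^+\le Z_t-\min\Big\{\frac{h_t}2,\frac{\lambda h_t^2}{32L^2}\Big\}\le Z_t-\frac{c\lambda\theta_t^2}{L^2}$$
with an absolute $c>0$. The last step uses $h_t>\theta_t/4$ and $\lambda\theta_t\lesssim L^2$. For every other $t\in[m,2m)$ we still have $Z(K_{t+1},\hat p_t,\epsilon_t)\le Z_t$.

*Effect of an observation.* The set $K_{t+1}$ is $\mathcal F_t$-measurable, and
$$\bar q=\mathbb E[\hat p_{t+1}\mid\mathcal F_t]=\hat p_t+\frac{p^*-\hat p_t}{t+1}.$$
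For $p\in Q$ we have $\|p-\hat p_t\|^2-\|p-\bar q\|^2\le2(2\epsilon_m+d_t)d_t/m$. Jensen's inequality and $\epsilon_{t+1}\le\epsilon_t$ give
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z(K_{t+1},\bar q,\epsilon_t)\le Z(K_{t+1},\hat p_t,\epsilon_t)+\frac{2\lambda(2\epsilon_m+d_t)d_t}{m}.$$
The last term has expectation $O(\lambda\epsilon_m^2/m)$, since $\mathbb Ed_t^2\le\beta^2/m\lesssim\epsilon_m^2$.

Summing both effects over $t\in[m,2m)$ and using (8), we obtain
$$\frac{c\lambda}{L^2}\,\mathbb E\sum_{t\in\mathcal T(m,\lambda)}\theta_t^2\le\mathbb E[Z_m-Z_{2m}]+O(\lambda\epsilon_m^2)\lesssim\lambda\epsilon_m^2.\qquad∎$$

## 4 Lower Bounds

The instances constructed here are linear programs. For them $V_t=\widehat J_t$, so every term of $R_T$ is nonnegative.

### 4.1 Unmixed Oracle Answers

**Proposition 4.1.** *Consider any of the three ambiguity sets.*

*(a) Suppose that $v_t$ is always the answer to a query in $\mathcal P_{t-1}$, as in the algorithm of Aigner et al. Then, with probability at least $1-\delta$, $R_T\lesssim L\beta\sqrt{T\log(T/\delta)}$ for all $T\ge2$.*

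*(b) There is an instance with $n=2$ on which every method that plays single oracle answers has $\mathbb ER_T\gtrsim G\sqrt{T\log T}$ for large $T$, however many queries it makes.*

*(c) On the same instance, every oracle algorithm has $\mathbb ER_T\ge G/2$ for all $T$.*

*Proof.* (a) With probability at least $1-\delta$, we have $d_t\le c_0\epsilon_t$ for all $t\ge8$. Then (2) gives $r_t\lesssim L\epsilon_t$ for $t>8$, and we sum over $t$.

(b) Take $\mathcal X=[-1,1]$, $F(x)=(Gx,-Gx)$ and $p^*=(\frac12,\frac12)$, with $M=I$ in the kernel case. Let the oracle always return an endpoint. The decision $x=0$ shows that $\widehat J_t\le0$, whereas
$$U_t(F(\pm1))\ge G\big(\min\{1,2\epsilon_t/\beta\}-|2\hat p_{t,1}-1|\big).$$
Since $\mathbb E|2\hat p_{t,1}-1|\le t^{-1/2}$, summation and Lemma 2.1(a) give the claim.

(c) The first decision is an endpoint and is independent of $s_1$. With probability $1/2$ it costs $G$ under $\hat p_1\in\mathcal P_1$. ∎

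### 4.2 Optimality for Kernel Sets

**Theorem 4.2.** *Let $\min\{T,n\}$ exceed a suitable absolute constant, and let $L,C>0$. There is a positive definite kernel matrix with entries at most $C$ such that the following holds. For every oracle algorithm, possibly randomized, there are an instance with $\|F(x)\|_*\le L$ and an SO oracle for it with*
$$\mathbb ER_T\gtrsim L\sqrt C\,\log^{3/2}\min\{T,n\}.$$
*The costs can also be taken to have kernel norm at most $L$.*

For fixed $\delta$, this matches Theorem 3.4 up to a constant factor.

*Proof.* By rescaling $M$ and $f$, it suffices to treat $C=1$ and one absolute value of $L$. Put
$$N=\min\{T,\lfloor n^{1/10}\rfloor\},\quad b=\lceil\log_2N\rceil,\quad H=N^2,\quad B=N^8,\quad\xi=N^{-4}.$$

*The kernel.* The feature space consists of $B$ blocks of $b$ coordinates. For each block $j$ and each $\sigma\in\{\pm1\}^b$, a scenario $(j,\sigma)$ has the feature vector $\sigma/\sqrt b$ in block $j$ and zero elsewhere. This uses $B2^b\le2N^9<n$ scenarios. The remaining scenarios have feature vector zero, and $p^*$ is the point mass on one of them. Thus $\hat p_t=p^*$ for all $t$.

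Let $\Phi$ have the feature vectors as columns, and set
$$M=\tfrac13\big(\Phi^\top\Phi+\mathbf 1\mathbf 1^\top+I/N\big).$$
This matrix is positive definite with entries at most $1$. Since $\epsilon_t\ge2/\sqrt t$,
$$p\in\mathcal P_0,\quad\|\Phi p\|_2\le\epsilon_t,\quad t\le N\quad\Longrightarrow\quad p\in\mathcal P_t.\tag{9}$$

*The costs.* Draw blocks $j_1,\dots,j_H$ and sign vectors $\sigma^1,\dots,\sigma^H$ independently and uniformly. Let $\mathcal X$ be the simplex with vertices $(k,i)$, where $k\le H$ is the *group* and $i\le b$. Costs are linear on $\mathcal X$, and under $p$ the vertex $(k,i)$ has expected cost
$$k\xi+\sigma^k_i(\Phi p)_{j_k,i}.$$
Its cost vector $u$ satisfies $|\langle z,u\rangle|\le|\mathbf 1^\top z|+\|\Phi z\|_2\le\sqrt{6\,z^\top Mz}$ for all $z\in\mathbb R^n$. So $L=\sqrt6$ bounds both $\|\cdot\|_*$ and the kernel norm.

*The oracle.* Consider the following simulation, which exposes the random data gradually. Given a query $p$, put $y=\Phi p$.

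1. Take the first group $k$ with an unexposed sign, and expose $j_k$.
2. Expose its remaining signs in order of decreasing $|y_{j_k,i}|$, and stop as soon as $\sigma^k_iy_{j_k,i}\le0$. If the group runs out first, continue with the next group.
3. Return a cheapest vertex whose sign has been exposed.

The answer is optimal if all signs are exposed. Otherwise, the vertex $(k,i)$ at which the simulation stops costs $k\xi-|y_{j_k,i}|$. No unexposed vertex of group $k$ is cheaper. A vertex of a later group $k'$ can be cheaper only if $\|y_{j_{k'}}\|_\infty>\xi$.

Since $\sum_j\|y_j\|_\infty\le1$, at most $1/\xi$ blocks have this property. Given the simulated history, each unexposed $j_{k'}$ is uniform. The first $N$ answers are therefore all optimal, except with probability at most $NH/(\xi B)=1/N$. The actual oracle follows the simulation until its first suboptimal answer, and returns arbitrary minimizers from that query on.

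*The regret.* Fix $b\le t\le N$ and put $k_t=\lceil8t/b\rceil\le9t/b\le H$. Each exposure ends the current query with conditional probability at least $1/2$. Hence $t$ queries expose at most $2t$ signs in expectation, and at most $8t$ with probability at least $3/4$. The blocks $j_k$ are distinct except with probability at most $H^2/B=N^{-4}$. So, with probability at least $1/2$, the blocks are distinct and the first $t$ actual answers belong to groups $k\le k_t$.

On this event, let $\alpha=\sqrt{(\log t)/b}\le1$. Let $p$ put mass $\alpha/k_t$ on each scenario $(j_k,\sigma^k)$ with $k\le k_t$, and the remaining mass on the support of $p^*$. Then
$$\|\Phi p\|_2=\frac{\alpha}{\sqrt{k_t}}\le\sqrt{\frac{\log t}{8t}}\le\epsilon_t,$$
so $p\in\mathcal P_t$ by (9). Under $p$, every answer received so far costs at least
$$\frac{\alpha}{k_t\sqrt b}\ge\frac{\sqrt{\log t}}{9t}.$$
The same bound therefore holds for $U_t(v_t)$. In contrast, the barycenter of $\mathcal X$ costs at most $H\xi+1/H=2/N^2$ in every scenario. Hence
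$$\mathbb ER_T\ge\frac12\sum_{t=b}^N\Big(\frac{\sqrt{\log t}}{9t}-\frac2{N^2}\Big)\gtrsim\log^{3/2}N\asymp\log^{3/2}\min\{T,n\}.$$
Some realization of the random instance attains at least this average. ∎

## 5 Conclusion

One SO problem per round suffices to follow the data-driven robust optimum at a bounded total loss, provided that the SO solutions may be mixed. The resulting average rate $1/T$ is optimal for oracle algorithms. For kernel sets, the joint dependence on the horizon and the number of scenarios is optimal as well. For interval and $\ell_2$ sets, we leave open whether the nearly linear dependence on $n$ is necessary.

## Appendix: Proof of Lemma 2.1

(a) The order of $\epsilon_t$ follows from the definitions and, for intervals, from the standard two-sided Gaussian tail bounds. The function $\log(at^2)/t$ decreases once $\log(at^2)\ge2$. This gives monotonicity for $\ell_2$ and kernel sets.

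For intervals, let $\varphi$ be the standard normal density and $\Psi$ its upper tail. Then $\Psi(z_t)=3\delta/(\pi^2t^2)$, so $z_t\ge2$ for $t\ge8$. Differentiating and using $\Psi(z)\le\varphi(z)/z$ gives
$$\frac{dz_t}{dt}=\frac{2\Psi(z_t)}{t\varphi(z_t)}\le\frac2{tz_t}\le\frac{z_t}{2t}.$$
Hence $z_t/\sqrt t$ is nonincreasing.

(b) By independence, $\mathbb Ed_t^2\le C/t$ for the kernel norm and $\mathbb Ed_t^2\le1/t$ for the $\ell_2$ norm. The latter also covers $\ell_\infty$. Let $D\le\beta$ be the diameter of $\mathcal P_0$. Changing one observation changes $d_t$ by at most $D/t$, so McDiarmid's inequality gives
$$\mathbb P\big(d_t>\mathbb Ed_t+u/\sqrt t\big)\le\exp(-2u^2/D^2)\qquad(u>0).\tag{10}$$
Take $u=\beta\sqrt{2\log(t/\delta)}$ and apply (a).

(c) For kernel sets, take $u=\sqrt{C\log(1/\delta_t)/2}$ in (10). Then $\mathbb Ed_t+u/\sqrt t\le\epsilon_t/2$, and the probability is at most $\delta_t^{1/4}\le t^{-1/2}$.

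For $\ell_2$ sets, $D=\sqrt2$, and $n\ge2$ gives $\epsilon_t\sqrt t/2\ge\sqrt{2\log t}$. Take $u=\sqrt{2\log t}-1$. Since $u^2\ge\log t-1$, the probability is at most $e/t\le t^{-1/2}$ for $t\ge8$. ∎
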